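# EXACT EFFICIENCY BOUNDS FOR THE MIXING DISTRIBUTION IN POISSON MIXTURE MODELS WITH REGULAR TAILS AND RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band for the mixing distribution function $G$ of a Poisson mixture is constructed from possibly right censored counts. It has level $1-\alpha$ for every sample size, every $G$ on the half-line and every independent censoring law. Suppose that $G$ has a positive continuous density $g$ on an interval, with a heavy, exponential or Weibull tail or with bounded support. Suppose also that the censoring law has unbounded support and, in the first two cases, a regular tail. Then the width of the band at an interior point $z$ is asymptotic to $2\pi g(z)/\omega_n$, with $\omega_n$ explicit. No honest interval has asymptotically smaller expected length, apart from a trivial factor $1-\alpha$. Under local smoothness, the same $\omega_n$ gives the exact asymptotic minimax risk for estimating $G$ and its derivatives at $z$.

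2020 *Mathematics Subject Classification.* Primary: 62G15, 62G05. Secondary: 62G20, 62N01.

*Key words and phrases.* Demixing; Poisson mixture; Honest confidence band; Exact constant; Right censoring.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent counts with common probabilities

$$p(x)=P(X=x)=\int_0^\infty e^{-\lambda}\frac{\lambda^x}{x!}\,dG(\lambda),\qquad x=0,1,\dots. \tag{1.1}$$

The problem of recovering $G$ goes back to Robbins [15]. Klaassen and Mnatsakanov [9] obtain a mean integrated squared error of order $(\log\log n/\log n)^2$ when $G$ has bounded support and a Lipschitz density. They show that this order survives sufficiently light right censoring. We drop both bounded support and light censoring, and ask how accurately $G(z)$ can be determined at an individual $G$.

Here is the answer in the main case. Let $G$ have a positive continuous density $g$ on $(0,\infty)$ with $-\lambda^{-1}\log g(\lambda)\to b\in[0,\infty)$. Gamma, inverse Gaussian and lognormal mixing are of this kind. Let the censoring variable $Y$ satisfy $P(Y\ge x+1)/P(Y\ge x)\to q\in(0,1]$. Among intervals that cover $G(z)$ with probability at least $1-\alpha$ under every mixing distribution, the smallest expected length at $G$ is asymptotic to $1-\alpha$ times

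$$2\pi g(z)\sqrt{\frac{z\,\theta\coth\theta}{(1+b)\log n}},\qquad\text{where}\quad \cosh^2\theta=\frac{1+b}{q}. \tag{1.2}$$

We give corresponding formulas for Weibull tails, for bounded support and for $q=0$. A single band attains all these lengths without knowledge of the support, the tail or the censoring law. The underlying fact is a sharp cut-off frequency $\omega_n$. Near $z$, the data determine the oscillations of $G$ below this frequency almost exactly, and cannot detect those above it.

The cut-off also yields exact minimax risks. Suppose only that $g$ is Lipschitz with constant $L$ on a fixed interval around $z>0$, and that there is no censoring. Then the minimax mean absolute error is asymptotic to $\pi^2Lz/(8\log n)$ for $G(z)$, and to $\frac\pi2L\sqrt{z/\log n}$ for $g(z)$. Our optimality statements are pointwise and asymptotic, and the integrated loss of [9] is not treated.

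Papers [21] and [11] give nearly optimal rates for smooth Poisson mixing densities. Optimal rates on bounded intervals are in [7] and [16], and [3] treats global Sobolev–Laguerre classes on the half-line. Growing exposures are studied in [6], and [19] compares the Poisson and Gaussian channels by complex analysis. We know of no earlier determination of the optimal length of honest intervals in this model, or of exact pointwise risks for unbounded support or censored counts.

Several of our tools are known. Projecting a confidence set for the observed distribution is the $F$-localization of [8]. The benchmark of shortest expected length at a given parameter comes from [2], with Pratt's identity [14], and duality for lower bounds from [5] and [13]. We use the potential theory of weighted polynomials [17] and a perturbed form of Weyl's circles from the moment problem [1]. For bounded support, the length we find is the asymptotic value [12] of the Christoffel function in the Chebyshev–Markov–Stieltjes inequalities.

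## 2. Construction of the Band and of the Inverse Transformation

Let $Y,Y_1,\dots,Y_n$ be i.i.d. with law $H$ on $[0,\infty]$ and independent of the counts. We observe $Z_i=X_i\wedge Y_i$ and $\Delta_i=\mathbf 1_{[X_i\le Y_i]}$. For integers $x\ge0$ put

$$T(x)=P(X\ge x),\quad S(x)=P(Y\ge x),\quad R(x)=T(x)S(x),\quad h(x)=p(x)/T(x),$$

with $0/0=1$. For another mixing distribution $\tilde G$ we write $\tilde p,\tilde T,\tilde h$. The letters $c,C$ denote positive constants that may change from line to line.

Let $N_x$ count the $i$ with $Z_i\ge x$, and let $M_x$ count those with $Z_i=x$ and $\Delta_i=1$. Put $\hat K=\max\{x:N_x>0\}$. For $\alpha\in(0,1)$ define

$$d_n(\tilde G)=\max_{x\le\hat K}\frac{|M_x-N_x\tilde h(x)|}{\sqrt{(x+1)N_x}},\qquad t_n=\sqrt{\tfrac12\log(1+2/\alpha)}\ \vee\ \log\big(1+(\hat K\wedge\log n)\big),$$

$$\mathcal C_n=\{\tilde G:d_n(\tilde G)\le t_n\},\qquad I_n(z)=\Big[\inf_{\tilde G\in\mathcal C_n}\tilde G(z),\ \sup_{\tilde G\in\mathcal C_n}\tilde G(z)\Big].$$

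If $\mathcal C_n$ is empty, set $I_n(z)=\{0\}$. Multiplication by $\tilde T(x)$ turns the constraints into finitely many linear inequalities in $\tilde G$. The array $(N_x,M_x)$ takes countably many values, so no measurability questions arise.

**Lemma 2.1.** *For all $G$, $H$, $n$ and $t>0$ we have $P(d_n(G)>t)\le2/(e^{2t^2}-1)$. Hence $P(G(z)\in I_n(z)\text{ for all }z)\ge1-\alpha$.*

*Proof.* Given $N_x$, the variable $M_x$ is binomial with parameters $N_x$ and $h(x)$. By Hoeffding's inequality, the $x$th ratio exceeds $t$ with probability at most $2e^{-2t^2(x+1)}$. Sum over $x$. $\square$

To analyse the band we invert (1.1) on damped polynomials. Let $\ell_j$ be the Laguerre polynomials [18]. For $\tau>0$ the functions $\sqrt{2\tau}\,e^{-\tau\lambda}\ell_j(2\tau\lambda)$ form an orthonormal basis of $L^2(0,\infty)$, and

$$|\ell_j(2\tau\lambda)|\le e^{\tau\lambda}\quad(\lambda\ge0),\qquad\int_0^\infty e^{-t\lambda}\ell_j(2\tau\lambda)\,d\lambda=\frac{(t-2\tau)^j}{t^{j+1}}\quad(\operatorname{Re}t>0). \tag{2.1}$$

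For $\rho,\vartheta>0$ we put $B=\rho\cosh\vartheta$ and $\tau=\rho\sinh\vartheta$. Then $B\pm\tau=\rho e^{\pm\vartheta}$, so that

$$|u-B-\tau|=e^{\vartheta}|u-B+\tau|\qquad\text{for }|u|=\rho. \tag{2.2}$$

**Lemma 2.2.** *Fix $a\ge0$, $\varepsilon\in(0,1)$ and $\rho<\cosh\vartheta$, and put $s=1-B+\tau\in(0,1)$. Let $P$ be a complex polynomial of degree at most $m\ge1$ with $|P(a+\lambda)|\le e^{(1-\varepsilon)\tau\lambda}$ for $\lambda\ge0$. There is a bounded function $f$ such that $\int P(\lambda)e^{-s\lambda}dG(\lambda)=\sum_xf(x)p(x)$ for every $G$. With $C$ independent of $m$ and $P$,*

$$|f(x)|\le Cm\,e^{m\vartheta}\rho^x,\qquad\text{and}\qquad|f(x)|\le Cm\,B^{m\vartheta/\log\cosh\vartheta}\quad\text{if }\rho>1. \tag{2.3}$$

*Proof.* Write $P(a+\lambda)=\sum_{j\le m}c_j\ell_j(2\tau\lambda)$. Orthogonality and (2.1) give $|c_j|\le2/\varepsilon$. Inverting the Laplace transform in (2.1), we get $P(\lambda)e^{(1-s)\lambda}=\sum_xf(x)\lambda^x/x!$ with

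$$f(x)=e^{(1-s)a}\sum_{j\le m}\frac{c_j}{2\pi i}\oint\frac{(u-B-\tau)^j}{(u-B+\tau)^{j+1}}\,e^{-ua}u^x\,du.$$

Any circle about $0$ of radius greater than $B-\tau$ may be used. Radius $\rho$ and (2.2) give the first bound.

For $\rho>1$ use radius $1$. On this circle $|(u-B-\tau)/(u-B+\tau)|$ is largest at one of $u=\pm1$, and comparison selects $u=1$. The maximum is $e^{\kappa(\log\rho)}$, where

$$\kappa(v)=\log\frac{e^{v+\vartheta}-1}{1-e^{v-\vartheta}}=\vartheta+\log\sinh\frac{\vartheta+v}2-\log\sinh\frac{\vartheta-v}2 .$$

This function is convex on $[0,\vartheta)$, with $\kappa(0)=\vartheta$ and $\kappa(\log\cosh\vartheta)=2\vartheta$. Therefore

$$\kappa(\log\rho)\le\vartheta\Big(1+\frac{\log\rho}{\log\cosh\vartheta}\Big)=\frac{\vartheta\log B}{\log\cosh\vartheta},$$

which gives the second bound. In either case $f$ is bounded, and Fubini's theorem finishes the proof. $\square$

The second bound will control members of $\mathcal C_n$ whose tails are much heavier than that of $G$.

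## 3. Uncensored Data

Coverage required no assumption. For efficiency we use the following one.

**Assumption 3.1.** $G$ is concentrated on the closure of an interval $(a,D)$, where $0\le a<D\le\infty$. On $(a,D)$ it has a positive continuous density $g$, and atoms at the endpoints are allowed. The point $z\in(a,D)$ is fixed, and one of the following holds.

- **(I)** $D=\infty$ and $-\lambda^{-1}\log g(\lambda)\to b\in[0,\infty)$.
- **(II)** $D=\infty$ and $-\lambda^{-\beta}\log g(\lambda)\to b\in(0,\infty)$ for some $\beta>1$.
- **(III)** $D<\infty$.

We set $\beta=1$ under (I) and $1/\beta=0$ under (III). For finite $\beta$ let

$$\gamma_\beta=\frac{2\beta}{2\beta-1}\left(\frac{\Gamma(\beta+\frac12)}{\sqrt\pi\,\Gamma(\beta)}\right)^{1/(2\beta)},\qquad\text{so that }\gamma_1=\sqrt2 .$$

**Lemma 3.1.** *Under* (I), *both $p(x)^{1/x}$ and $T(x)^{1/x}$ tend to $1/(1+b)$. Under* (II) *and* (III), *$(x!\,p(x))^{1/x}\asymp x^{1/\beta}$ and $T(x+1)/T(x)\to0$.*

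*Proof.* For (I), compare $g$ with exponential densities on $[a+1,\infty)$. Otherwise put $m_x=x!\,p(x)=\int\lambda^xe^{-\lambda}dG$. The order of $m_x^{1/x}$ is clear under (III). Under (II), the upper bound follows from $\int e^{b\lambda^\beta/2}dG<\infty$, and the lower bound by integrating over $[x^{1/\beta},x^{1/\beta}+1]$. Log-convexity of moments gives $m_{x+1}/m_x\le(m_{2x}/m_x)^{1/x}=O(x^{1/\beta})$. Hence $p(x+1)/p(x)\to0$, which implies the last claim. $\square$

A possibly randomized interval $J_n$ is called *honest* if $P_{\tilde G,H}(\tilde G(z)\in J_n)\ge1-\alpha$ for all $\tilde G$. It may use knowledge of $H$. Its length is written $|J_n|$.

**Theorem 3.1.** *Let Assumption 3.1 hold, with no censoring. Put $w_n=2\pi g(z)/\omega_n$, where*

$$\omega_n=\begin{cases}\left(\dfrac{\sqrt{b(1+b)}}{\operatorname{arsinh}\sqrt b}\cdot\dfrac{\log n}{z-a}\right)^{1/2}&\text{under (I)},\\[3mm]\dfrac{\gamma_\beta\,b^{1/(2\beta)}}{\sqrt{z-a}}\left(\dfrac{\beta}{\beta-1}\cdot\dfrac{\log n}{\log\log n}\right)^{1-1/(2\beta)}&\text{under (II)},\\[3mm]\dfrac1{\sqrt{(z-a)(D-z)}}\cdot\dfrac{\log n}{\log\log n}&\text{under (III)},\end{cases}$$

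*and the first fraction is read as $1$ if $b=0$. Then $|I_n(z)|/w_n\to1$ in mean, and all honest intervals satisfy $\liminf E|J_n|/w_n\ge1-\alpha$.*

This is the case $S\equiv1$ of Theorem 5.1 below. Under (II) and (III), Lemma 3.1 gives $-\log T(x)\sim(1-1/\beta)x\log x$, which evaluates the quantity $K_n$ of the next section.

## 4. Randomly Right Censored Data

Censoring with bounded support destroys identifiability [9], so we exclude it.

**Assumption 4.1.** $S(x)>0$ for all $x$. Under (I), moreover, $S(x+1)/S(x)\to q\in[0,1]$.

We call (I) with $q>0$ the *geometric case*. In all other cases $R(x+1)/R(x)\to0$, and we speak of the *supergeometric case*. Let $K_n=\max\{x:nR(x)\ge1\}$, and define

$$\omega_n=\begin{cases}\left(\dfrac{(1+b)\log n}{(z-a)\,\theta\coth\theta}\right)^{1/2},\quad\cosh^2\theta=\dfrac{1+b}q,&\text{under (I) with }q>0,\\[3mm]\big(2(1+b)K_n/(z-a)\big)^{1/2}&\text{under (I) with }q=0,\\[1mm]\gamma_\beta\,b^{1/(2\beta)}K_n^{1-1/(2\beta)}/\sqrt{z-a}&\text{under (II)},\\[1mm]K_n/\sqrt{(z-a)(D-z)}&\text{under (III)}.\end{cases} \tag{4.1}$$

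Here $\theta\coth\theta=1$ at $\theta=0$. As before, $w_n=2\pi g(z)/\omega_n$.

A sequence is *negligible* if it is $O(\omega_n^{-N})$ for every $N$. Let $\mathcal B$ consist of the real Schwartz functions $k(v)=\int\hat k(\xi)e^{i\xi v}d\xi$ whose spectrum, the support of $\hat k$, is a compact subset of $(-1,1)$. Let $\mathcal N_\eta(G)$ be the set of mixing distributions $G_1\ll G$ with $|dG_1/dG-1|\le\eta$.

The first half of the cut-off says that the data determine all frequencies below $\omega_n$. It is proved in Appendix B.

**Proposition 4.1.** *Let $k\in\mathcal B$.*

(a) *Under Assumptions 3.1 and 4.1 there is a negligible sequence $\varepsilon_n$ with the following property. If the true mixing distribution is any $G_1\in\mathcal N_{1/2}(G)$, then with probability at least $1-\varepsilon_n$,*

$$G_1\in\mathcal C_n\qquad\text{and}\qquad\sup_{\tilde G\in\mathcal C_n}\left|\int k(v)\,(\tilde G-G_1)(z+v/\omega_n)\,dv\right|\le\varepsilon_n.$$

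(b) *Assume only $z>0$ and $S(x+1)/S(x)\to q>0$. Replace $t_n$ by $\log\log n$, and take $\omega_n$ from the first line of* (4.1) *with $a=b=0$. Then the same conclusion holds uniformly over all mixing distributions $G_1$.*

We apply this to nearly extremal kernels. The Favard constants are

$$F_\nu=\frac4\pi\sum_{l\ge0}\frac{(-1)^{l(\nu+1)}}{(2l+1)^{\nu+1}},\qquad F_1=\frac\pi2,\quad F_2=\frac{\pi^2}8 .$$

**Lemma 4.1.** *Let $\varepsilon>0$ and let $\nu\ge1$ be an integer.*

(a) *There is $k\in\mathcal B$ with $\int k=1$ such that $\Psi(v)=\int_v^\infty k$ satisfies $\Psi(v)\ge\mathbf 1_{[v\le0]}$ and $\int(\Psi(v)-\mathbf 1_{[v\le0]})\,dv\le\pi+\varepsilon$.*

(b) *There is $k\in\mathcal B$ with $|f(0)-\int kf|\le(F_\nu+\varepsilon)\|f^{(\nu)}\|_\infty$ whenever $f^{(\nu-1)}$ is Lipschitz on $\mathbb R$.*

*Proof.* We use two classical results on real entire functions of exponential type $1$. Beurling's function gives such a majorant of $\mathbf 1_{[v\le0]}$ with $L^1$ error $\pi$; see [20]. The theory of Krein and Sz.-Nagy gives such an approximation to $v_+^{\nu-1}/(\nu-1)!$ with $L^1$ error $F_\nu$; see [10]. Call the extremal function $\Phi$ in either case. It remains to make its error decrease rapidly.

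Take an even Schwartz function $\varphi$ with spectrum in $[-1,1]$ and $0\le\varphi\le1=\varphi(0)$. For (a) let $\Phi_0(v)=\int_v^\infty t\varphi(t-1)\,dt/\int\varphi$, which also majorizes $\mathbf 1_{[v\le0]}$. For (b) let $\Phi_0$ be the $\nu$-fold primitive from $-\infty$ of a kernel in $\mathcal B$ with integral $1$ and all higher moments zero. In both cases the error of $\Phi_0$ decreases rapidly.

The difference $\Phi-\Phi_0$ is integrable and of type $1$, so it is bounded along with each of its derivatives. Put

$$\Phi_\delta(v)=\Phi_0(v)+\varphi(\delta v)\big(\Phi(v)-\Phi_0(v)\big).$$

The added term is a Schwartz function with spectrum in $[-1-\delta,1+\delta]$. In (a), $\Phi_\delta$ is still a majorant. By dominated convergence, its $L^1$ error tends to that of $\Phi$ as $\delta\to0$. Take $k=-\Phi_\delta'$ in (a). In (b) take $k=\Phi_\delta^{(\nu)}$ and integrate by parts $\nu$ times. A dilation by $1+2\delta$ brings $k$ into $\mathcal B$. $\square$

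**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, $P(|I_n(z)|>(1+\varepsilon)w_n)$ is negligible for every $\varepsilon>0$. In particular, $\limsup E|I_n(z)|/w_n\le1$.*

*Proof.* For any mixing distribution $\tilde G$, Fubini's theorem gives

$$\int k(v)\tilde G(z+v/\omega_n)\,dv=\int\Psi(\omega_n(\lambda-z))\,d\tilde G(\lambda),\qquad\Psi(v)=\int_v^\infty k. \tag{4.2}$$

Take $k$ from Lemma 4.1(a). On the event in Proposition 4.1, all $\tilde G\in\mathcal C_n$ satisfy

$$\tilde G(z)\le\int\Psi(\omega_n(\lambda-z))\,dG(\lambda)+\varepsilon_n\le G(z)+\frac{(\pi+\varepsilon)g(z)+o(1)}{\omega_n}.$$

The last step uses the continuity of $g$ at $z$ and the rapid decrease of $\Psi(v)-\mathbf 1_{[v\le0]}$. The minorant $1-\Psi(-v)$ gives the corresponding lower bound. Finally, $|I_n(z)|\le1$ always. $\square$

We turn to point estimation. Fix integers $r\ge2$ and $0\le j<r$, and put $\nu=r-j$. Fix also $L>0$ and a bounded open interval $U\subset(0,\infty)$ containing $z$. Let $\mathcal G$ be the class of mixing distribution functions whose $(r-1)$th derivative exists on $U$ and is Lipschitz there with constant $L$. Nothing is assumed outside $U$.

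Since $0\le\tilde G\le1$, the derivatives of order less than $r$ are bounded on $U$ uniformly over $\mathcal G$. Let $\hat G_{n,j}$ be the midpoint of the range of $\tilde G^{(j)}(z)$ over $\mathcal C_n\cap\mathcal G$, or $0$ if this set is empty.

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, if $G\in\mathcal G$, then*

$$\limsup_{n\to\infty}\ \omega_n^\nu\sup_{G_1\in\mathcal G\cap\mathcal N_{1/2}(G)}E_{G_1,H}\big|\hat G_{n,j}-G_1^{(j)}(z)\big|\le F_\nu L.$$

*In the setting of Proposition 4.1*(b), *the same bound holds with the supremum over all of $\mathcal G$.*

*Proof.* Take $k$ from Lemma 4.1(b). For $\tilde G\in\mathcal G$, extend its restriction to $U$ by the Taylor polynomials of degree $r-1$ at the endpoints. Replacing $\tilde G$ by this extension changes the integral below by a negligible amount, uniformly over $\mathcal G$. Integration by parts and the lemma give

$$\left|\tilde G^{(j)}(z)-(-\omega_n)^j\int k^{(j)}(v)\tilde G(z+v/\omega_n)\,dv\right|\le(F_\nu+\varepsilon+o(1))L\omega_n^{-\nu}.$$

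Apply Proposition 4.1 to $k^{(j)}\in\mathcal B$. Outside an event of negligible probability, the range defining $\hat G_{n,j}$ contains the true value and has half-length at most $(F_\nu+\varepsilon+o(1))L\omega_n^{-\nu}$. On the exceptional event the loss is bounded. $\square$

## 5. Lower Bounds to the Length and to the Risk

The second half of the cut-off says that an oscillation above $\omega_n$ becomes undetectable after a very small correction. It is proved in Appendix C.

**Proposition 5.1.** *Let Assumptions 3.1 and 4.1 hold, and let $\xi_n=(1+\varepsilon_0)\omega_n$ with $\varepsilon_0>0$. There is $\delta>0$ with the following property. Let $\chi$ be a real smooth function with compact support in $(z-\delta,z+\delta)$, let $\Pi$ be a real $2\pi$-periodic trigonometric polynomial of mean zero, and let $N\ge1$. For large $n$ there are smooth functions*

$$u_n(\lambda)=\chi(\lambda)\Pi(\xi_n(\lambda-z))+e_n(\lambda),$$

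*vanishing outside $(a,D)$ and at infinity, such that*

$$\max_{0\le l\le N}\|e_n^{(l)}\|_\infty\le\omega_n^{-N},\qquad|e_n'|\le\omega_n^{-N}g .$$

*The total variation distance between the laws of the sample under $(G+tu_n,H)$ and $(G,H)$ tends to $0$, uniformly over those $|t|\le1$ for which $G+tu_n$ is a distribution function.*

First we move the mass near $z$ into narrow, equally spaced peaks. Fix a small $\varepsilon>0$, take $\varepsilon_0=\varepsilon$, and let

$$\Pi_\pm(v)=2\sum_{l=1}^{J}\Big(1-\frac lJ\Big)\frac{\sin l(v\pm\varepsilon)}{l}.$$

Then $1+\Pi_\pm'$ is a translated Fejér kernel and is nonnegative. As $J\to\infty$ we have $\Pi_\pm(0)\to\pm(\pi-\varepsilon)$. Fix $J$ with $\pm\Pi_\pm(0)>\pi-2\varepsilon$. Choose $0\le\chi\le1$ with $\chi(z)=1$ and with $g\ge(1-\varepsilon/2)g(z)$ on its support. Let $u_n^\pm$ come from Proposition 5.1 with $N=1$, and put

$$G_{n,t}^\pm=G+t(1-\varepsilon)g(z)\,\xi_n^{-1}u_n^\pm,\qquad0\le t\le1.$$

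For large $n$ their densities on $(a,D)$ lie between fixed positive multiples of $g$, so they are distribution functions. Their values at $z$ fill an interval of length at least

$$w_n'=\frac{2(1-\varepsilon)(\pi-2\varepsilon)g(z)}{(1+\varepsilon)\omega_n}.$$

Under $(G,H)$, an honest $J_n$ contains each of these values with probability at least $1-\alpha-o(1)$, uniformly. Integrating over the values gives $E|J_n|\ge(1-\alpha-o(1))w_n'$. Using only the two extreme values gives $P(|J_n|\ge w_n')\ge1-2\alpha-o(1)$.

For our own band, $t_n\to\infty$ in probability under $G$, and hence under $G_{n,1}^\pm$. By Lemma 2.1, $I_n(z)$ therefore contains both extreme values with probability tending to $1$. Letting $\varepsilon\to0$ and using Theorem 4.1, we arrive at the main result.

**Theorem 5.1.** *Let Assumptions 3.1 and 4.1 hold, and let $w_n=2\pi g(z)/\omega_n$ with $\omega_n$ from* (4.1). *Then $|I_n(z)|/w_n\to1$ in mean under $(G,H)$. All honest intervals $J_n$ satisfy, for every $\varepsilon>0$,*

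$$\liminf_{n\to\infty}\frac{E_{G,H}|J_n|}{w_n}\ge1-\alpha,\qquad\liminf_{n\to\infty}P_{G,H}\big(|J_n|\ge(1-\varepsilon)w_n\big)\ge1-2\alpha.$$

The factor $1-\alpha$ has a trivial source. One may compute $I_n(z)$ with a very small $\alpha'$ and replace it by a point with probability $\alpha-\alpha'$. Thus the infimum of $E_{G,H}|J_n|$ over honest intervals is asymptotic to $(1-\alpha)w_n$. The alternatives in the proof have the same support and tail parameters as $G$, so knowing these would not shorten the interval.

For point estimation, suppose that $G^{(r)}$ is continuous on $U$ with $\sup_U|G^{(r)}|<L$, and fix $\eta\in(0,1/2]$. We first make the $r$th derivative vanish at $z$. Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi^{(r)}(0)=1$ and $-\varepsilon\le\varphi^{(r)}\le1$. To obtain it, cancel the first $r$ moments of a narrow bump by a small smooth function on $[1,2]$, and integrate $r$ times. For small $\varepsilon$ and $t$, the function

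$$G_0(\lambda)=G(\lambda)-G^{(r)}(z)\,t^r\varphi((\lambda-z)/t)$$

lies in $\mathcal N_{\eta/2}(G)$ and satisfies $G_0^{(r)}(z)=0$ and $\sup_U|G_0^{(r)}|<L$. It has asymptotically the same $\omega_n$, because in the supergeometric case $K_n$ eventually changes by at most $1$.

The $\nu$th periodic mean-zero primitive of $\operatorname{sgn}\sin v$ has maximum $F_\nu$. Taking a Fejér mean and translating, we obtain $\Pi$ with $|\Pi^{(r)}|\le1$ and $\Pi^{(j)}(0)\ge F_\nu-\varepsilon$. Choose $0\le\chi\le1$, equal to $1$ near $z$, with $|G_0^{(r)}|\le\varepsilon L/2$ on its support. Apply Proposition 5.1 to $G_0$ with $\varepsilon_0=\varepsilon$ and $N=r$, and put

$$G_n^\pm=G_0\pm(1-\varepsilon)L\,\xi_n^{-r}u_n .$$

By Leibniz's rule, and since $r\ge2$, both lie in $\mathcal G\cap\mathcal N_\eta(G)$ for large $n$. The total variation distance between their sample laws tends to $0$. So any estimator has, under one of them, mean absolute error at least

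$$\frac{1-o(1)}2\,\big|(G_n^+-G_n^-)^{(j)}(z)\big|\ge(1-\varepsilon)(F_\nu-\varepsilon-o(1))L\,\xi_n^{-\nu}.$$

Let $\varepsilon\to0$ and combine this with Theorem 4.2. For part (b) below, use any $G$ with $a=b=0$ whose density is constant on $U$.

**Theorem 5.2.** *Let $r\ge2$, $0\le j<r$ and $\nu=r-j$. The infima below are over all estimators, which may depend on $H$.*

(a) *Let Assumptions 3.1 and 4.1 hold, and let $G^{(r)}$ be continuous on $U$ with $\sup_U|G^{(r)}|<L$. For every $\eta\in(0,1/2]$,*

$$\inf_{\hat\psi_n}\ \sup_{G_1\in\mathcal G\cap\mathcal N_\eta(G)}E_{G_1,H}\big|\hat\psi_n-G_1^{(j)}(z)\big|\sim F_\nu L\,\omega_n^{-\nu}.$$

(b) *Assume only that $S(x+1)/S(x)\to q\in(0,1]$, and let $\cosh^2\theta=1/q$. Then*

$$\inf_{\hat\psi_n}\ \sup_{G_1\in\mathcal G}E_{G_1,H}\big|\hat\psi_n-G_1^{(j)}(z)\big|\sim F_\nu L\left(\frac{z\,\theta\coth\theta}{\log n}\right)^{\nu/2}.$$

*The estimators of Theorem 4.2 attain these risks without knowledge of $H$.*

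These formulas give the price of censoring. In the geometric case write $\theta_q$ for $\theta$. To first order, $n$ censored counts are as informative as $n^{\kappa}$ uncensored ones, where

$$\kappa=\frac{\theta_1\coth\theta_1}{\theta_q\coth\theta_q}.$$

For $b=1$ and $q=1/2$ this exponent is about $0.82$. It is less than $1$ exactly when $q<1$.

The condition $\sum_xp(x)/S(x)<\infty$, used in [9] to preserve the rate, is therefore neither sufficient nor necessary for full efficiency. It holds when $1/(1+b)<q<1$. It fails for Pareto mixing with $S(x)=e^{-\sqrt x}$, where $q=1$. Under (II) and (III), censoring with $-\log S(x)=o(x\log x)$ costs nothing to first order.

## Appendix A. Weighted Polynomials

Let $W(\lambda)=\exp(-\tau(\lambda-a)^\beta)\mathbf 1_{[\lambda\ge a]}$ with $\beta\ge1$ and *coefficient* $\tau>0$, or let $W=\mathbf 1_{[a,D]}$ with $D<\infty$. Put $\|P\|_W=\sup_{\mathbb R}|P|W$. For $z$ interior to the support of $W$ define, respectively,

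$$\Omega(m)=\frac{\gamma_\beta\,\tau^{1/(2\beta)}m^{1-1/(2\beta)}}{\sqrt{z-a}}\qquad\text{or}\qquad\Omega(m)=\frac m{\sqrt{(z-a)(D-z)}}.$$

Thus $c\sqrt m\le\Omega(m)\le Cm$. We write $\zeta=\lambda+iy$ and $Q_\delta=\{|\lambda-z|\le\delta,\ |y|\le\delta\}$.

**Lemma A.1.** *For each $\varepsilon>0$ there are $\delta\in(0,1)$ and $c,C>0$ such that the following holds for all large $m$, with $\Omega=\Omega(m)$.*

(a) *If $\deg P\le m$, then $|P(\zeta)|\le C\|P\|_W\,e^{(1+\varepsilon)\Omega|y|}$ on $Q_\delta$.*

(b) *If $m$ is even, there is a polynomial $P_0$ of degree $m$, nonnegative on $\mathbb R$, with $\|P_0\|_W\le1$ and*

$$|P_0(\zeta)|\ge m^{-17}y^4\times\begin{cases}e^{(1-\varepsilon)\Omega|y|}&\text{on }Q_\delta,\\ e^{c\Omega y^2}&\text{for }|\lambda|\le z+1,\ |y|\le1.\end{cases}$$

*Proof.* Translate so that $a=0$. Let $V_t$ be the Green function of $\mathbb C\setminus[0,t]$ with pole at infinity. It is continuous and nonnegative, vanishes on $[0,t]$, and equals $2\operatorname{arcosh}\sqrt{\lambda/t}$ for real $\lambda>t$. It is $\log(4/t)$ plus the integral of $\log|\zeta-v|$ against the arcsine law on $[0,t]$.

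For the second weight put $A=D$ and $V=mV_D$. For the first use Ullman's mixture (see [17]),

$$V=m\int_0^1V_{At}\,\beta t^{\beta-1}dt,\qquad\text{where}\quad\tau A^\beta=m\int_0^1\frac{t^{\beta-1}}{\sqrt{1-t}}\,dt .$$

Substituting $At=\lambda u$ and integrating by parts gives $V(\lambda)=\tau\lambda^\beta$ on $[0,A]$, and $V(\lambda)\le\tau\lambda^\beta$ beyond $A$.

In both cases $A=O(m)$ and $V\ge0$. Also $We^V\le1$ on $\mathbb R$, with equality on $[0,A]$. Moreover,

$$V(\zeta)=V_*+\frac1\pi\int_0^A\log|\zeta-v|\,\mu(v)\,dv,\qquad\int\mu=\pi m,$$

where $V_*$ is constant and, for the two weights respectively,

$$\mu(v)=\frac m{\sqrt{Av}}\int_{v/A}^1\frac{\beta t^{\beta-1}}{\sqrt{t-v/A}}\,dt\qquad\text{or}\qquad\mu(v)=\frac m{\sqrt{v(D-v)}}.$$

The inner integral is at most $2\beta$ and tends to $2\beta/(2\beta-1)$ as $v/A\to0$. Hence $\mu/\Omega$ is within $\varepsilon/2$ of $1$ on a fixed neighbourhood of $z$. Everywhere it is at most $Cv^{-1/2}$, or $C(v(D-v))^{-1/2}$ for the second weight.

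For $y>0$, the derivative $\partial V/\partial y$ is the Poisson integral of $\mu$. It therefore lies between $(1-\varepsilon)\Omega$ and $(1+\varepsilon)\Omega$ on $Q_\delta$ for small $\delta$. It is at most $C\Omega y^{-1/2}$ everywhere, and at least $c\Omega y$ on any fixed bounded set. Integration in $y$ and symmetry give

$$\begin{gathered}(1-\varepsilon)\Omega|y|\le V(\zeta)\le C+(1+\varepsilon)\Omega|y|\quad\text{on }Q_\delta,\\ V(\zeta)\ge c\Omega y^2\quad\text{on bounded sets},\qquad V(\lambda+im^{-2})\le V(\lambda)+C\quad\text{for all real }\lambda.\end{gathered} \tag{A.1}$$

The function $\log|P|-V$ is subharmonic off $[0,A]$, bounded above at infinity, and at most $\log\|P\|_W$ on $[0,A]$. The maximum principle and (A.1) prove (a).

For (b), let $v_l$ be the $(2l/m)$-quantile of the density $\mu/(\pi m)$, and put $P_1(\zeta)=e^{V_*}\prod_{l=1}^{m/2}(\zeta-v_l)^2$. The counting function of its zeros differs from the distribution function of $\mu/\pi$ by at most $2$. The variation of $v\mapsto\log|\zeta-v|$ on $[0,A]$ is at most $2\log(1+A/|y|)$. Integration by parts yields

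$$\big|\log|P_1(\zeta)|-V(\zeta)\big|\le4\log(1+A/|y|).$$

Since the zeros are real, $P_1(\lambda)\le|P_1(\lambda+im^{-2})|\le Cm^{12}e^{V(\lambda)}$ on $\mathbb R$. By (A.1), $P_0=P_1/(Cm^{12})$ has the required properties. $\square$

We also use almost analytic extensions (see [4], Section 2.2). Let $\chi\in C_c^\infty(\mathbb R)$ and $N\ge1$. Take a smooth $\varphi$ with support in $(-\delta,\delta)$ and equal to $1$ near $0$, and put

$$\chi^\sharp(\zeta)=\varphi(y)\sum_{l\le N}\chi^{(l)}(\lambda)\frac{(iy)^l}{l!}.$$

Then $|\bar\partial\chi^\sharp|\le C|y|^N$. For entire $F$ and real $v$, the formulas of Cauchy–Pompeiu and Green read

$$\chi(v)F(v)=-\frac1\pi\iint\frac{F\,\bar\partial\chi^\sharp}{\zeta-v}\,d\lambda\,dy,\qquad\int_{\mathbb R}\chi F\,d\lambda=2i\iint_{y>0}F\,\bar\partial\chi^\sharp\,d\lambda\,dy. \tag{A.2}$$

## Appendix B. Proof of Proposition 4.1

We first prove (a) for $G_1=G$. Let the spectrum of $k$ lie in $[-1+\varepsilon_0,1-\varepsilon_0]$, and let $\varepsilon>0$ be small.

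**Step 1: parameters.** In the supergeometric case put $s=1$, and let $m=K$ be the largest even integer not exceeding $(1-\varepsilon)K_n$. Take $W$ with coefficient $(1-\varepsilon)(1+b)$ under (I) and $(1-\varepsilon)b$ under (II). Under (III) take $W=\mathbf 1_{[a,D]}$. Since $nR(m)\ge R(m)/R(K_n)$,

$$(nR(m))^{1/m}\to\infty. \tag{B.1}$$

In the geometric case put

$$B=1+(1-\varepsilon)b,\qquad q_1=(1-\varepsilon)q,\qquad\rho=\sqrt{Bq_1},\qquad\cosh\vartheta=\sqrt{B/q_1}.$$

Take $\tau$ and $s$ as in Lemma 2.2, and $W$ with $\beta=1$ and coefficient $(1-\varepsilon)\tau$. Let $m$ be the largest even integer not exceeding $(1-2\varepsilon)\log n/(2\vartheta)$, and let $K=\lfloor(1-\varepsilon)\log n/(2\log\cosh\vartheta)\rfloor$. We have $EB^X=\int e^{(B-1)\lambda}dG<\infty$ and $q_1/B<q/(1+b)$. With Lemma 3.1 this gives

$$T(x)\le CB^{-x},\qquad T(x)/\sqrt{R(x)}\le C\rho^{-x},\qquad nR(K)\ge cn^\varepsilon. \tag{B.2}$$

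In every case $K\asymp m$, $nR(K)\ge e^{cK}$ and $\int e^{-s\lambda}W^{-1}dG<\infty$. The limit of $\Omega(m)/\omega_n$ tends to $1$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $(1-\varepsilon)\Omega(m)\ge(1-\varepsilon_0/2)\omega_n$ for large $n$.

**Step 2: the count probabilities.** Outside an event of negligible probability,

$$N_x\ge nR(x)/2\quad\text{for all }x\le K,\qquad d_n(G)\le t_n\le K. \tag{B.3}$$

The first statement follows from Chernoff's bound. It implies $\hat K\ge K$, and hence $t_n\ge\log(cK)$ because $K\le C\log n$. By Lemma 2.1, $P(d_n(G)>\log(cK))$ is negligible. For large $n$, the bound $t_n\le K$ is automatic in the geometric case. Otherwise it follows from $P(\hat K\ge2K_n)\le nR(2K_n)\le e^{-K_n}$.

Work on the event (B.3), and let $\tilde G\in\mathcal C_n$. Then

$$|\tilde h(x)-h(x)|\le CK^{3/2}(nR(x))^{-1/2},\qquad x\le K. \tag{B.4}$$

By log-convexity of moments, $(x+1)p(x+1)/p(x)\ge p(1)/p(0)>0$. So $1-h(x)\ge c/K$ for $x\le K$. Since $T(x)=\prod_{l<x}(1-h(l))$ and $R$ decreases, we get $\tilde T(x)/T(x)=1+O(K^{7/2}(nR(x))^{-1/2})$. For large $n$ it follows that

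$$|\tilde p(x)-p(x)|\le\frac{K^4T(x)}{\sqrt{nR(x)}}\quad(x\le K),\qquad\tilde T(K)\le2T(K). \tag{B.5}$$

**Step 3: damped polynomials.** Let $\sigma$ be the signed measure $\tilde G-G$. We claim that

$$\left|\int P(\lambda)e^{-s\lambda}d\sigma(\lambda)\right|\le e^{-cm}\|P\|_W\qquad\text{whenever }\deg P\le m. \tag{B.6}$$

Assume $\|P\|_W=1$. In the supergeometric case $|P|\le C^m$ on $[a,a+cm^{1/\beta}]$. Bernstein's inequality for the growth of a polynomial outside an interval gives $|P|\le C^m$ on $|\zeta|=m^{1/\beta}$. The coefficient $c_x$ of $\lambda^x$ therefore satisfies $|c_x|\le C^mm^{-x/\beta}$. Also $x!\,T(x)\le C^mm^{x/\beta}$ for $x\le m$, trivially under (I) and by Lemma 3.1 otherwise. Hence

$$\Big|\sum_{x\le m}c_x\,x!\,(\tilde p(x)-p(x))\Big|\le C^m(nR(m))^{-1/2},$$

and (B.1) gives (B.6).

In the geometric case the integral equals $\sum_xf(x)(\tilde p(x)-p(x))$, with $f$ from Lemma 2.2. By (2.3), (B.2) and (B.5), the terms with $x<K$ contribute at most $CK^6e^{m\vartheta}n^{-1/2}\le CK^6n^{-\varepsilon}$. The remaining terms contribute at most $CB^{-K}\sup_{x\ge K}|f(x)|$. With $K'=m\vartheta/\log\cosh\vartheta$, formula (2.3) bounds this by

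$$Cm(\cosh\vartheta)^{K'-K}\quad\text{if }\rho\le1,\qquad CmB^{K'-K}\quad\text{if }\rho>1.$$

Here $K-K'\ge c\log n$, and $B>1$ when $\rho>1$. This proves (B.6).

**Step 4: the Cauchy transform.** Put $\mathcal S(\zeta)=\int e^{-sv}(\zeta-v)^{-1}d\sigma(v)$, and take $P_0$ from Lemma A.1. Then

$$P_0(\zeta)\mathcal S(\zeta)=\int\frac{P_0(\zeta)-P_0(v)}{\zeta-v}\,e^{-sv}d\sigma(v)+\int\frac{P_0(v)e^{-sv}}{\zeta-v}\,d\sigma(v).$$

The first quotient is a polynomial in $v$ with weighted norm at most $(|P_0(\zeta)|+1)/|y|$, so (B.6) applies to it. For the second integral, note that $\int P_0e^{-sv}dG\le C$. By (B.6) the same holds for $\tilde G$. As $P_0\ge0$, the second integral is at most $C/|y|$ in modulus, wherever $\tilde G$ puts its mass. Thus

$$|\mathcal S(\zeta)|\le\frac1{|y|}\left(e^{-cm}+\frac C{|P_0(\zeta)|}\right). \tag{B.7}$$

**Step 5: low frequencies.** For $\chi\in C_c^\infty(\mathbb R)$ and real $\xi$, formula (A.2) gives

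$$\int\chi(v)e^{i\xi v}d\sigma(v)=-\frac1\pi\iint e^{(s+i\xi)\zeta}\,\mathcal S(\zeta)\,\bar\partial\chi^\sharp\,d\lambda\,dy. \tag{B.8}$$

Shrink $\delta$ so that $\delta\omega_n\le cm/2$, with $c$ from (B.7). Suppose $\chi$ has support in $(z-\delta,z+\delta)$ and $|\xi|\le(1-\varepsilon_0)\omega_n$. By (B.7) and Lemma A.1(b), the modulus of (B.8) is at most

$$Ce^{-cm/2}+Cm^{17}\int_0^\delta y^{N-5}e^{-\varepsilon_0\omega_ny/2}\,dy.$$

Since $N$ is arbitrary and $m=O(\omega_n^2)$, (B.8) is negligible, uniformly in $\xi$ and $\tilde G$. The second bound in Lemma A.1(b) shows in the same way that $\int\chi\,d\sigma$ is negligible for every fixed $\chi\in C_c^\infty(-1,z+1)$.

By (4.2), we must bound $\int\Psi(\omega_n(\lambda-z))\,d\sigma$. Choose $\chi$ with support in $(z-\delta,z+\delta)$ and equal to $1$ near $z$. Up to a uniformly negligible error, $(1-\chi)\Psi(\omega_n(\lambda-z))$ equals $(1-\chi)\mathbf 1_{[\lambda<z]}\int k$. On $[0,\infty)$ this agrees with a fixed function in $C_c^\infty(-1,z+1)$. The remaining part is

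$$\chi(\lambda)\Psi(\omega_n(\lambda-z))=\Psi(0)\chi(\lambda)-\omega_n\int_0^1\!\!\int\hat k(\xi)\,(\lambda-z)\chi(\lambda)\,e^{it\xi\omega_n(\lambda-z)}\,d\xi\,dt.$$

Its integral is negligible by the bound on (B.8), applied to $\chi$ and to $(\lambda-z)\chi$. This proves (a) for $G_1=G$.

**Step 6: uniformity.** With the parameters of Step 1 fixed, the true distribution entered only through bounds on $T$, $R$, $p(1)/p(0)$ and $\int e^{-s\lambda}W^{-1}dG$. These change by bounded factors over $\mathcal N_{1/2}(G)$. This proves (a).

For (b), let the true distribution be arbitrary, and use the geometric parameters with $a=b=0$. Then $B=1$, $\rho<1$ and $e^{-s\lambda}\le W(\lambda)$ on $[0,\infty)$. Outside an event of uniformly negligible probability, (B.3) holds with its first part restricted to those $x$ with $nR(x)\ge K$. For these $x$ we have (B.4). For the others, $T(x)\le\sqrt{T(x)}\le(K/(nS(x)))^{1/2}$.

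Telescoping the product formula gives

$$|\tilde T(x)-T(x)|\le\sum_{l<x}T(l)\,|\tilde h(l)-h(l)|.$$

Hence $|\tilde p(x)-p(x)|\le K^4(nS(x))^{-1/2}\le CK^4n^{-1/2}\rho^{-x}$ for $x<K$. Together with $T(K),\tilde T(K)\le1=B^{-K}$, this is all that Steps 3–5 require. $\square$

## Appendix C. Proof of Proposition 5.1

Let $\varepsilon>0$ be small. In Appendix A replace $a$ by $a'=a+\varepsilon$ and, under (III), $D$ by $D-\varepsilon$. Let $\kappa_n$ be a fixed smooth probability density rescaled to have support in $[0,\omega_n^{-2N-2}]$. We consider real finite sums and their averages,

$$\psi(\lambda)=\sum_xf(x)e^{-\lambda}\frac{\lambda^x}{x!},\qquad\psi^*(\lambda)=\int\psi(\lambda+t)\kappa_n(t)\,dt.$$

**Step 1: growth of test functions.** We define an envelope $g_0$ and a norm $\|\psi\|$ for which

$$|\psi^*(\zeta)|\le Cm\|\psi\|\,e^{(1+\varepsilon)\Omega(m)|y|}\qquad\text{on }Q_\delta. \tag{C.1}$$

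In the supergeometric case let $m=\lceil(1+\varepsilon)K_n\rceil$, and allow only $x\le m$ in the sum. Take $W$ with coefficient $(1+\varepsilon)(1+b)$ under (I) and $(1+\varepsilon)b$ under (II), and take the indicator weight under (III). Put $g_0=e^\lambda W$ and $\|\psi\|=\|\psi^*g_0\|_\infty$. Since $e^\lambda\psi^*$ is a polynomial of degree at most $m$, Lemma A.1(a) gives (C.1).

In the geometric case put

$$\rho_0=(1+\varepsilon/2)\sqrt{q(1+b)},\qquad\rho=(1+\varepsilon)\sqrt{q(1+b)},\qquad B=(1+\varepsilon)^2(1+b).$$

Define $\vartheta>0$ and $\tau$ by $B=\rho\cosh\vartheta$ and $\tau=\rho\sinh\vartheta$. Let $m=\lceil\log n/(2\vartheta)\rceil$, and take $W$ with $\beta=1$ and coefficient $\tau$. Put

$$g_0(\lambda)=e^{-(B-1-\varepsilon)(\lambda-a')}\mathbf 1_{[\lambda\ge a']},\qquad\|\psi\|=\|\psi^*g_0\|_\infty+\sup_x\frac{|f(x)|}{\sqrt n\,\rho_0^x}.$$

Suppose $\|\psi\|\le1$, and expand

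$$F(\lambda)=\psi^*(a'+\lambda)e^{-(B-1)\lambda}=\sum_{j\ge0}c_je^{-\tau\lambda}\ell_j(2\tau\lambda).$$

As $|F(\lambda)|\le e^{-\varepsilon\lambda}$ for $\lambda\ge0$, we have $|c_j|\le C$. On the other hand,

$$\psi(\lambda)=\frac1{2\pi i}\oint_{|u|=\rho}\Big(\sum_xf(x)u^{-x-1}\Big)e^{(u-1)\lambda}\,du.$$

So $F(\lambda)=\oint_{|u|=\rho}\phi(u)e^{(u-B)\lambda}du$ with $|\phi|\le C\sqrt n$. By (2.1) and (2.2),

$$|c_j|=2\tau\left|\oint_{|u|=\rho}\phi(u)\frac{(B-\tau-u)^j}{(B+\tau-u)^{j+1}}\,du\right|\le C\sqrt n\,e^{-j\vartheta}\le Ce^{-(j-m)\vartheta}.$$

The polynomial $\ell_j(2\tau(\cdot-a'))$ has weighted norm at most $1$. Apply Lemma A.1(a) to it with degree $j\vee m$, and note that $\Omega(j)-\Omega(m)\le C\sqrt{j-m}$ for $j\ge m$. The series for $F(\zeta-a')$ then converges uniformly on $Q_\delta$, and represents this function there by analytic continuation. Summing the bounds gives (C.1).

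In every case $g_0$ is bounded and vanishes at infinity, and

$$g_0(\lambda-t)\le Cg(\lambda)\qquad\text{for }0\le t\le\varepsilon/2, \tag{C.2}$$

where $g=0$ outside $(a,D)$. The limit of $\Omega(m)/\omega_n$ tends to $1$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $(1+\varepsilon)\Omega(m)\le(1+\varepsilon_0/2)\omega_n$ for large $n$. Take $\delta$ so small that $[z-\delta,z+\delta]\subset(a,D)$.

**Step 2: high frequencies.** Put $\pi_n(\lambda)=\chi(\lambda)\Pi(\xi_n(\lambda-z))$. Apply the second formula in (A.2) to $\psi^*(\zeta)e^{il\xi_n(\zeta-z)}$ with $l\ge1$, using an extension of arbitrary order $N'$. By (C.1),

$$\left|\int\chi(\lambda)\psi^*(\lambda)e^{il\xi_n(\lambda-z)}d\lambda\right|\le Cm\|\psi\|\int_0^\delta y^{N'}e^{-\varepsilon_0\omega_ny/2}\,dy.$$

Negative $l$ follow by conjugation. Since $\Pi$ has no constant term, there is a negligible $\varepsilon_n$ such that $|\int\psi^*\pi_n|\le\varepsilon_n\|\psi\|$ for all admissible $\psi$.

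**Step 3: the correction.** The function $\psi^*g_0$ is continuous on the support of $g_0$ and vanishes at infinity. By the Hahn–Banach and Riesz theorems, there are a signed measure $\mu_n$ of total variation at most $\varepsilon_n$ and numbers $y_x$ such that

$$\int\psi^*\pi_n\,d\lambda=\int\psi^*g_0\,d\mu_n+\sum_xf(x)y_x\qquad\text{for all admissible }\psi. \tag{C.3}$$

In the supergeometric case $y_x=0$. In the geometric case $|y_x|\le\varepsilon_nn^{-1/2}\rho_0^{-x}$. Define

$$u_n=\pi_n*\kappa_n-(g_0\mu_n)*\kappa_n .$$

The derivatives of $\pi_n*\kappa_n-\pi_n$ up to order $N$ are $O(\omega_n^{-N-1})$, and are supported where $g$ is bounded below. The $l$th derivative of the second term is at most

$$\varepsilon_n\|\kappa_n^{(l)}\|_\infty\sup_{0\le t\le\varepsilon/2}g_0(\lambda-t)$$

in modulus. Here $\|\kappa_n^{(l)}\|_\infty$ grows only like a power of $\omega_n$. With (C.2), this proves the assertions about $e_n$ and about the vanishing of $u_n$.

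**Step 4: the sample laws.** Let $\tilde G=G+tu_n$ be a distribution function, with $|t|\le1$. Integration by parts and (C.3) give, for every admissible $x$,

$$\tilde T(x+1)-T(x+1)=-t\int u_n(\lambda)e^{-\lambda}\frac{\lambda^x}{x!}\,d\lambda=-ty_x .$$

In the supergeometric case, $X\wedge(m+1)$ therefore has the same law under $G$ and $\tilde G$. The two samples can be coupled to agree unless some $Z_i\ge m+1$. This event has probability at most $nR(m+1)\le R(m+1)/R(K_n+1)\to0$.

In the geometric case, one observation has mass $p(x)S(x)$ at $(x,1)$ and law $T(\lfloor y\rfloor+1)\,dH(y)$ on $\{\Delta=0\}$. The chi-square divergence for one observation is thus at most

$$\sum_xS(x)\left[\frac{(\tilde p(x)-p(x))^2}{p(x)}+\frac{y_x^2}{T(x+1)}\right]\le\frac{C\varepsilon_n^2}n\sum_x\frac{S(x)}{\rho_0^{2x}}\left[\frac1{p(x)}+\frac1{T(x+1)}\right].$$

The last series converges by Lemma 3.1, because $\rho_0^2>q(1+b)$. The divergence is $o(1/n)$, so the total variation distance between the sample laws tends to $0$. $\square$
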